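\documentclass[acmsmall,nonacm]{acmart}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tau}{\mathcal{T}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xreach}{X_{\mathrm{reach}}}
\newcommand{\Xavoid}{X_{\mathrm{avoid}}}
\newcommand{\Xsafe}{X_{\mathrm{safe}}}

\begin{document}

\title{Data-Driven Control under Non-Additive Noise: Polynomial Sample Bounds via Vector-Field Priors and Data Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abstractions of unknown stochastic systems estimate a transition distribution in every cell of a partition, and the number of cells is exponential in the state dimension $n$. We show that the amount of data need not be exponential, for reach-avoid tasks with a finite horizon $T$ and a given initial distribution. We assume that, for every value of the unobserved i.i.d.\ noise, the vector field lies in a known class of $L$-Lipschitz maps. The noise is otherwise arbitrary. For a class with $d$ parameters, we synthesize a policy and a lower bound on its satisfaction probability that holds with high confidence for i.i.d.\ transitions from any sampling distribution. With $\widetilde O(C\,n\,d\,T^7/\Delta^4)$ transitions, this bound is at most $\Delta$ below the probability with which any \emph{covered} policy completes the task with a prescribed margin. A policy is covered if its state-control distributions are at most $C$ times the sampling distribution. For a ball in the Hilbert space of any bounded kernel, we also obtain a polynomial bound, which requires all policies to be covered and depends polynomially on $L^T$ and the inverse margin. On a family of random affine systems, the rate $C/\Delta^4$ is optimal among bounds polynomial in $n$, while state-wise certificates and conditional mean embeddings with a fixed input kernel need $\Omega(2^n)$ samples. Our upper bounds concern data, not running time.
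\end{abstract}

\keywords{Stochastic Systems, Data-Driven Control, Non-Additive Noise, Kernel Methods, Uncertain MDPs, Sample Complexity}

\maketitle

\section{Introduction}
\label{sec:intro}

A controller for a safety-critical system should come with a guarantee, even when the system is known only through data. In many such systems the disturbance is not simply added to the state: friction, payload and wind change the vector field itself. These disturbances are seldom measured, and their distribution is seldom known. This work asks whether formal guarantees are then possible from an amount of data that is \emph{polynomial} in the dimension of the system.

For additive noise, kernel methods provide a well-developed theory. One assumes that the vector field lies in a ball of a \emph{reproducing kernel Hilbert space} (RKHS) and learns it by regression~\cite{jackson}. With Gaussian noise, this yields bounds polynomial in the number of features~\cite{kakade20,uehara}. For non-additive noise there is no single vector field to regress. \emph{Conditional mean embeddings} (CMEs) learn the whole transition kernel instead~\cite{grunewalder,thorpe,romao}. Their convergence rates~\cite{li} control expectations of RKHS functions, but reach-avoid value functions generally lie outside the RKHS.

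Gracia and Lahijanian~\cite{source} get around this obstacle by abstracting the empirical CME into a finite \emph{uncertain Markov decision process} (UMDP). For general sampling distributions, their guarantee is conditional on an assumed concentration inequality. Their explicit inequality, for Lipschitz systems $x_{t+1}=f(x_t,w_t)$, needs samples at every point of a grid. They propose learned (deep) kernels as a route to tighter results. Later abstractions come with convergence guarantees~\cite{zhang} or certify near-optimality~\cite{ismdp}, and still estimate transitions cell by cell. Factored abstractions~\cite{nazeri} exploit independent noise components.

Reinforcement learning has polynomial bounds for several structured models. The closest to our setting are linear mixture models~\cite{ayoub,uehara} and MDPs with unobserved exogenous inputs~\cite{wan}. Their bounds grow polynomially with the number of noise values, or with the rank of the mixture. After discretization, that number is in general exponential in the number of parameters of the vector field. Likelihood-based bounds~\cite{uehara} need a model class that can be learned in total variation, which fails when the noise law is arbitrary.

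In this work, we impose the usual prior on the vector field separately for each value of the noise. The transition kernel is then a mixture of deterministic maps from a known class. We abstract the noise instead of the state space, and we test candidate mixtures only on the value functions that synthesis can produce. We make four contributions.
(i) For Lipschitz classes with $d$ parameters, we give a synthesis method that is sound for every sampling distribution. With $\widetilde O(CndT^7/\Delta^4)$ samples, its certificate competes with every $C$-covered policy, up to an error $\Delta$ and a margin whose cost is logarithmic (Theorem~\ref{thm:main}).
(ii) For RKHS balls, we prove an explicit $L^2$ concentration inequality that holds for every bounded kernel, sampling distribution and Lipschitz test function (Theorem~\ref{thm:concentration}). It gives sample bounds polynomial in $n$ when all policies are covered (Theorem~\ref{thm:dp} and Corollary~\ref{cor:kernel}).
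(iii) We show that the factor $C/\Delta^4$ in (i) is optimal among bounds polynomial in $n$ (Theorem~\ref{thm:lower}).
(iv) On the same systems, we show that state-wise certificates, and CMEs with any fixed input kernel, need exponentially many samples (Theorem~\ref{thm:separation}).

To our knowledge, (i) and (ii) are the first polynomial sample bounds for certified reach-avoid synthesis under unobserved non-additive noise with an arbitrary law. Unlike~\cite{source,ismdp}, we certify a given initial state or distribution rather than all initial states. By (iv), this restriction cannot be dropped.

The proofs build on Maurey's sampling argument~\cite{pisier,barron}, value-targeted regression~\cite{ayoub}, disagreement-based regression~\cite{amortila}, and pessimistic policy iteration with exponential weights~\cite{xie,zanette}. To reach the optimal exponent, we update the policy on one sampled noise scenario per round, which keeps its description short. Scenarios were used for policy search in~\cite{ng}, and sampled updates for matrix games in~\cite{grigoriadis}.

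\section{Basic Notation}

We write $\Pcal(A)$ for the Borel probability measures on $A$, $\delta_a$ for a point mass, and $PV:=\int V\,dP$. The norms $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_P$ are the Euclidean, uniform and $L^2(P)$ norms. The set of $\Lambda$-Lipschitz functions from the state space to $[0,1]$ is $\Lip_\Lambda$. An $\eta$-net of a set is a subset within distance $\eta$ of each of its points, and $\dist(x,\emptyset):=\infty$. Logarithms are natural. The notation $\widetilde O$ hides a fixed power of the logarithms of the problem parameters.

\section{Problem Formulation}
\label{sec:problem}

Let $X\subset\reals^n$ be compact, convex and contained in a ball of radius $R$. Let $U$ be a finite set of at least two controls, and put $Z:=X\times U$. We study the system
\begin{equation}
\label{eq:sys}
x_{t+1}=f(x_t,u_t,w_t),
\end{equation}
where $f$ is measurable and the $w_t$ are i.i.d.\ in an arbitrary measurable space. Both $f$ and the law of $w_t$ are unknown, and $w_t$ is never observed.

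\begin{assumption}[Vector-field prior]
\label{ass:prior}
We know a uniformly closed set $\Fcal$ of maps $Z\to X$, all $L$-Lipschitz in $x$ with $L\ge1$, such that $f(\cdot,\cdot,w)\in\Fcal$ for every $w$.
\end{assumption}

This assumption is in force throughout. By the Arzel\`a--Ascoli theorem, $\Fcal$ is compact. Let $H(\eta)$ be the logarithm of the size of a smallest $\eta$-net of $\Fcal$. Two cases are of particular interest.
\begin{itemize}
\item A \emph{parametric prior} has $\Fcal\subseteq\{g_\theta:\theta\in\reals^d,\|\theta\|\le1\}$, with $\|g_\theta-g_{\theta'}\|_\infty\le K\|\theta-\theta'\|$. The volume bound gives $H(\eta)\le d\log(1+2K/\eta)$. Examples are affine, polynomial and neural vector fields whose bounded coefficients are redrawn at each step from an arbitrary joint law.
\item A \emph{kernel prior} has $\Fcal\subseteq\{\mathrm{proj}_X\circ(h_1,\dots,h_n):\sum_j\|h_j\|_{\mathcal H_k}^2\le B^2\}$. Here $\mathcal H_k$ is the RKHS of a kernel $k$ on $Z$ with $k(z,z)\le1$.
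\end{itemize}
The Euclidean projection $\mathrm{proj}_X$ keeps the state in $X$. It does not affect satisfaction of the task if the safe set lies in the interior of $X$.

Fix a horizon $T\ge1$, a known initial distribution $P_0$ (possibly a point mass), and disjoint Borel sets $\Xreach,\Xavoid\subseteq X$. Put $\Xsafe:=X\setminus\Xavoid$. Policies may be randomized and history dependent. The \emph{satisfaction probability} of a policy $\pi$ is
\[
p(\pi):=\Pr{}^{\pi}\big[\exists t\le T:\ x_t\in\Xreach\text{ and }x_{t'}\notin\Xavoid\text{ for all }t'\le t\big].
\]
For a \emph{margin} $\rho>0$, we define $p_\rho(\pi)$ in the same way, with the stronger conditions $\dist(x_t,X\setminus\Xreach)\ge\rho$ and $\dist(x_{t'},\Xavoid)\ge\rho$.

The dataset $\Dcal=\{(z_i,x_i^+)\}_{i=1}^N$ is i.i.d. Each input $z_i$ is drawn from an unknown $P\in\Pcal(Z)$, and $x_i^+=f(z_i,w_i)$ with independent noise.

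\begin{definition}[Coverage]
For $C\ge1$, a policy $\pi$ is \emph{$C$-covered} if, for all $t<T$ and Borel $A\subseteq Z$,
\[
\Pr{}^{\pi}\big[(x_t,u_t)\in A\text{ and }x_0,\dots,x_t\in\Xsafe\big]\le C\,P(A).
\]
We denote by $p^\star_{\rho,C}$ the supremum of $p_\rho$ over $C$-covered policies, or $0$ if there are none.
\end{definition}

\begin{problem}[Certified Control Synthesis]
\label{prob:main}
Given $\Fcal$, $\Dcal$, the task, $\rho>0$ and $\Delta,\delta\in(0,1)$, find a policy $\hat\pi$ and a number $\underline p$ such that, with probability at least $1-\delta$,
\[
\textup{(S)}\quad p(\hat\pi)\ge\underline p,
\qquad\qquad
\textup{(O)}\quad \underline p\ge p^\star_{\rho,C}-\Delta.
\]
\end{problem}

We call (S) \emph{soundness} and (O) \emph{near-optimality}. A sound $\underline p$ is also a lower bound for the unbounded reach-avoid task.

\begin{remark}
Suppose, as in~\cite{ismdp}, that the transition densities on $\Xsafe$ are at most $\bar\tau$. Draw the sampled state from an equal mixture of $P_0$ and the uniform law on $\Xsafe$, and the control uniformly. Then every policy is covered with $C=2|U|\max\{1,\bar\tau\,\mathrm{vol}(\Xsafe)\}$. Moreover, $p(\pi)-p_\rho(\pi)\le P_0(A_\rho)+T\bar\tau\,\mathrm{vol}(A_\rho)$, where $A_\rho$ is the union of the inner boundary layers of width $\rho$ of $\Xsafe$ and $\Xreach$. Thus (O) also compares $\underline p$ with the unrestricted optimum. If the data are spread much more widely than the closed-loop state, $C$ can itself be exponential in $n$. Theorem~\ref{thm:lower} shows that no method avoids the factor $C$.
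\end{remark}

We first show how to learn the expectation of one value function. We then build a UMDP whose uncertainty concerns the law of the noise. Finally, we synthesize a policy on this UMDP while keeping the number of possible value functions under control.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Conditional Mean Embeddings and Mixtures of Maps}

For $\nu\in\Pcal(\Fcal)$ and a measurable $V:X\to[0,1]$, define
\[
\Tau_\nu V(z):=\int V(g(z))\,\nu(dg).
\]
Let $\nu^\star$ be the law of the random map $f(\cdot,\cdot,w)$. Then $\Tau:=\Tau_{\nu^\star}$ is the transition operator of System~\eqref{eq:sys}.

The empirical CME estimates $\Tau V(z)$ by $\sum_i\alpha_i(z)V(x_i^+)$, where the $\alpha_i$ are the kernel ridge weights of an \emph{input kernel} $k_{\rm in}$ on $Z$~\cite{grunewalder,source}. For every output kernel, ridge parameter and $V$, this estimate lies in the span of $k_{\rm in}(\cdot,z_1),\dots,k_{\rm in}(\cdot,z_N)$.

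We will fit $\nu$ instead, which amounts to learning both kernels. The loss $(\Tau_\nu V(z_i)-V(x_i^+))^2$ is the CME regression loss for the output kernel $V(x)V(x')$. The function $\Tau_\nu V$ lies in the unit ball of the RKHS of the input kernel $\int V(g(z))V(g(z'))\,\nu(dg)$.

\subsection{Value Functions}

We replace the indicators of the task by the $(1/\rho)$-Lipschitz functions
\[
r(x):=\min\{1,\dist(x,X\setminus\Xreach)/\rho\},\qquad
s(x):=\min\{1,\dist(x,\Xavoid)/\rho\},
\]
and put $c:=s-r\ge0$. Along a trajectory, let $G_t:=\prod_{t'<t}c(x_{t'})$, and define $\tilde p(\pi):=\E^\pi\sum_{t=0}^TG_t\,r(x_t)$. This is the probability of acceptance by a monitor that, at state $x$, accepts with probability $r(x)$, continues with probability $c(x)$, and otherwise rejects. The monitor always accepts a trajectory that completes the task with margin $\rho$, and never accepts one that fails the task. Hence
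\begin{equation}
\label{eq:sandwich}
p_\rho(\pi)\le\tilde p(\pi)\le p(\pi).
\end{equation}

Define the sub-probability measures $\gamma_t^\pi(A):=\E^\pi[G_{t+1}\one_A(x_t,u_t)]$. Since $c=0$ on $\Xavoid$, a $C$-covered policy has $\gamma_t^\pi\le CP$. By the Cauchy--Schwarz inequality, it satisfies
\begin{equation}
\label{eq:transfer}
\int|e|\,d\gamma_t^\pi\le\sqrt C\,\|e\|_P\qquad\text{for all measurable }e\text{ and }t<T.
\end{equation}
For a Markov policy $\sigma$, we write $\langle\sigma_t,Q\rangle(x):=\sum_u\sigma_t(u\mid x)Q(x,u)$. The next lemma is a form of the performance difference identity~\cite{kakade02}.

\begin{lemma}
\label{lem:difference}
Let $\sigma$ be a Markov policy and let $Q_0,\dots,Q_{T-1}:Z\to[0,1]$ be measurable. Put $V_T:=r$ and $V_t:=r+c\langle\sigma_t,Q_t\rangle$. Then, for every policy $\pi$,
\begin{equation}
\label{eq:difference}
\tilde p(\pi)-P_0V_0=\sum_{t<T}\int(\Tau V_{t+1}-Q_t)\,d\gamma_t^\pi+\sum_{t<T}\int\big(Q_t-\langle\sigma_t,Q_t\rangle\big)\,d\gamma_t^\pi .
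\end{equation}
The second sum is zero when $\pi=\sigma$.
\end{lemma}
\begin{proof}
The left side telescopes into $\sum_{t<T}\E^\pi[G_tr(x_t)+G_{t+1}V_{t+1}(x_{t+1})-G_tV_t(x_t)]$. Substitute the definition of $V_t$ and condition on the history up to $u_t$. The $t$-th term becomes $\int(\Tau V_{t+1}-\langle\sigma_t,Q_t\rangle)\,d\gamma_t^\pi$, which gives~\eqref{eq:difference}. If $\pi=\sigma$, the conditional mean of $Q_t(x_t,u_t)$ given $x_0,\dots,x_t$ is $\langle\sigma_t,Q_t\rangle(x_t)$.
\end{proof}

\begin{lemma}
\label{lem:lipschitz}
\textup{(a)} If $V\in\Lip_\Lambda$, then $\Tau_\nu V(\cdot,u)\in\Lip_{L\Lambda}$ and $r+cV\in\Lip_{\Lambda+1/\rho}$.

\textup{(b)} Let $\sigma_t(u\mid x)\propto e^{a(x,u)}$. If every $a(\cdot,u)$ is $\Lambda'$-Lipschitz and every $Q(\cdot,u)$ is in $\Lip_\Lambda$, then $\langle\sigma_t,Q\rangle\in\Lip_{\Lambda+\Lambda'}$.
\end{lemma}
\begin{proof}
The first claim in (a) holds for each map in $\Fcal$, and hence for mixtures. For the second, write $r+cV=(1-V)r+Vs$ and use $0\le c\le1$. For (b), fix $q\in[0,1]^U$. The derivative of $a\mapsto\sum_ue^{a_u}q_u/\sum_ue^{a_u}$ in a direction $h$ is a covariance of $q$ and $h$, so its absolute value is at most $\|h\|_\infty$. Now vary $a$ and $Q$ one at a time.
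\end{proof}

\subsection{Two Known Inequalities}

Besides textbook inequalities, we use the following two results. The first is Maurer's vector contraction inequality~\cite{maurer}. For a $\Lambda$-Lipschitz $\psi:\reals^n\to\reals$, a class of maps $h:Z\to\reals^n$, and independent uniform signs $\zeta_i,\zeta_{ij}$,
\begin{equation}
\label{eq:maurer}
\E\sup_h\sum_i\zeta_i\,\psi(h(z_i))\le\sqrt2\,\Lambda\;\E\sup_h\sum_{i,j}\zeta_{ij}\,h_j(z_i).
\end{equation}
The second is the regret bound for exponential weights~\cite[Theorem~2.2]{cesa}. For any $q^1,\dots,q^J\in[0,1]^U$, the distributions $\sigma^j(u)\propto\exp(\varepsilon\sum_{i<j}q^i(u))$ satisfy
\begin{equation}
\label{eq:hedge}
\max_{u\in U}\sum_{j=1}^J\big(q^j(u)-\langle\sigma^j,q^j\rangle\big)\le\frac{\log|U|}{\varepsilon}+\frac{\varepsilon J}{8}.
\end{equation}

\section{UMDP Abstraction}
\label{sec:abstraction}

This section contains the statistical part of the argument. It rests on one observation: for a fixed test function, the complexity of mixtures of maps is controlled by that of the maps themselves.

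\subsection{An Explicit Concentration Inequality}

For $V\in\Lip_\Lambda$, consider the convex program
\begin{equation}
\label{eq:ls}
\hat\nu\in\mathop{\mathrm{argmin}}_{\nu\in\Pcal(\Fcal)}\ \sum_{i=1}^N\big(\Tau_\nu V(z_i)-V(x_i^+)\big)^2.
\end{equation}
By compactness of $\Fcal$ and Carath\'eodory's theorem, there is a minimizer with at most $N+1$ atoms. Ties are broken measurably throughout.

\begin{theorem}
\label{thm:concentration}
Assume a kernel prior, and fix $V\in\Lip_\Lambda$ independently of $\Dcal$. For every sampling distribution $P$ and noise law, with probability at least $1-\delta$,
\[
\|\Tau_{\hat\nu}V-\Tau V\|_P^2\le\frac{6\Lambda B\sqrt n+\sqrt{2\log(1/\delta)}}{\sqrt N}.
\]
\end{theorem}
\begin{proof}
Put $y_i:=V(x_i^+)$ and $\ell_{\nu,i}:=(\Tau_\nu V(z_i)-y_i)^2-(\Tau V(z_i)-y_i)^2\in[-1,1]$. Since $\E[y_i\mid z_i]=\Tau V(z_i)$, we have $\E\ell_{\nu,i}=\|\Tau_\nu V-\Tau V\|_P^2$. Since $\nu^\star$ is feasible in~\eqref{eq:ls}, we have $\sum_i\ell_{\hat\nu,i}\le0$. The squared error is therefore at most
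\[
W:=\sup_\nu\frac1N\sum_i(\E\ell_{\nu,i}-\ell_{\nu,i}).
\]
Changing one sample changes $W$ by at most $2/N$. By McDiarmid's inequality, $W\le\E W+\sqrt{2\log(1/\delta)/N}$ with probability at least $1-\delta$.

The map $q\mapsto(q-y_i)^2$ is $2$-Lipschitz on $[0,1]$. Symmetrization and scalar contraction give
\[
\E W\le\frac4N\,\E\sup_\nu\sum_i\zeta_i\Tau_\nu V(z_i)=\frac4N\,\E\sup_{g\in\Fcal}\sum_i\zeta_iV(g(z_i)).
\]
The equality holds because the sum is linear in $\nu$. Apply~\eqref{eq:maurer} with $\psi=V\circ\mathrm{proj}_X$. The reproducing property and the Cauchy--Schwarz inequality give
\[
\E\sup_h\sum_{i,j}\zeta_{ij}h_j(z_i)\le B\Big(\sum_j\E\Big\|\sum_i\zeta_{ij}k(\cdot,z_i)\Big\|_{\mathcal H_k}^2\Big)^{1/2}\le B\sqrt{nN}.
\]
Hence $\E W\le4\sqrt2\,\Lambda B\sqrt{n/N}$, and $4\sqrt2<6$.
\end{proof}

Neither $V$ nor $\Tau V$ has to belong to $\mathcal H_k$. The bound is an average under $P$, however, so it yields a certificate directly only if coverage is known. The abstraction below removes that requirement.

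\subsection{Abstraction of the Noise}

Fix an accuracy $\varepsilon\in(0,1)$, a Lipschitz bound $\Lambda>0$ and a threshold $\beta>0$. Put
\begin{equation}
\label{eq:eta}
\eta:=\frac{\varepsilon}{4\Lambda},\qquad
m:=\Big\lceil\frac{8}{\varepsilon^2}\Big(n\log\Big(1+\frac{2RL}{\eta}\Big)+\log(4|U|)\Big)\Big\rceil.
\end{equation}
Let $\Gcal$ be a smallest $\eta$-net of $\Fcal$, whose elements we call \emph{modes}. Let
\[
\Mcal:=\Big\{\frac1m\sum_{l=1}^m\delta_{g_l}:g_1,\dots,g_m\in\Gcal\Big\},\qquad\text{so that}\quad\log|\Mcal|\le mH(\eta).
\]
We compare two laws $\nu,\nu'\in\Mcal$ on a test function $V$ using the filtered loss of~\cite{amortila}. With $q:=\Tau_\nu V$, $q':=\Tau_{\nu'}V$ and $y_i:=V(x_i^+)$, it is
\[
\Lcal_V(\nu,\nu'):=\sum_{i=1}^N\one\{|q(z_i)-q'(z_i)|\ge4\varepsilon\}\Big[(q(z_i)-y_i)^2-(q'(z_i)-y_i)^2\Big].
\]

\begin{definition}[UMDP Abstraction]
\label{def:umdp}
The \emph{ambiguity set} of a test function $V$ is
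\[
\Gamma(V):=\{\nu\in\Mcal:\Lcal_V(\nu,\nu')\le\beta\text{ for all }\nu'\in\Mcal\}.
\]
An \emph{adversary} is a sequence $\xi=(\nu_0,\dots,\nu_{T-1})\in\Mcal^T$. Under $\xi$, the mode applied at time $t$ is drawn from $\nu_t$. The values of a Markov policy $\sigma$ are
\[
V_T^{\sigma,\xi}:=r,\qquad Q_t^{\sigma,\xi}:=\Tau_{\nu_t}V_{t+1}^{\sigma,\xi},\qquad V_t^{\sigma,\xi}:=r+c\,\langle\sigma_t,Q_t^{\sigma,\xi}\rangle.
\]
The adversary is \emph{consistent} for $\sigma$ if $\nu_t\in\Gamma(V_{t+1}^{\sigma,\xi})$ for all $t<T$. When such an adversary exists, the \emph{certificate} of $\sigma$ is
\begin{equation}
\label{eq:certificate}
\underline p(\sigma):=\min\{P_0V_0^{\sigma,\xi}:\xi\text{ is consistent for }\sigma\}-T\varepsilon.
\end{equation}
\end{definition}

In the UMDPs of~\cite{source,ismdp}, the adversary chooses a distribution separately at each state. Here it must use one law of modes for all states, and the state space is not discretized.

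\subsection{Soundness of the Abstraction}

The set $\Mcal$ need not contain a good approximation of the transition kernel. It does contain one for each test function.

\begin{lemma}
\label{lem:sparse}
For every $V\in\Lip_\Lambda$ there is $\bar\nu_V\in\Mcal$, not depending on $\Dcal$, with $\|\Tau_{\bar\nu_V}V-\Tau V\|_\infty\le\varepsilon$.
\end{lemma}
\begin{proof}
Let $S$ be an $(\eta/L)$-net of $X$ with $|S|\le(1+2RL/\eta)^n$. Let $\nu$ be the empirical measure of $m$ independent draws from $\nu^\star$. By Hoeffding's inequality, the probability that $|\Tau_\nu V-\Tau V|>\varepsilon/4$ somewhere on $S\times U$ is at most $2|S||U|e^{-m\varepsilon^2/8}\le1/2$. Fix draws for which this does not happen. Both functions are $L\Lambda$-Lipschitz in $x$, so on all of $Z$ they differ by at most $\varepsilon/4+2\Lambda\eta=3\varepsilon/4$. Replacing each drawn map by a nearest mode adds at most $\Lambda\eta=\varepsilon/4$.
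\end{proof}

The next lemma is a confidence-set version of the main estimate of~\cite{amortila}. The filter prevents the approximation error $\varepsilon$ from being multiplied by $\sqrt C$.

\begin{lemma}
\label{lem:test}
Fix $V\in\Lip_\Lambda$. With probability at least $1-|\Mcal|e^{-\beta/2}$, we have $\bar\nu_V\in\Gamma(V)$, and
\begin{equation}
\label{eq:residual}
\int|\Tau_\nu V-\Tau V|\,d\gamma_t^\pi\le5\varepsilon+3\sqrt{C\beta/N}
\end{equation}
for all $\nu\in\Gamma(V)$, all $C$, all $C$-covered policies $\pi$ and all $t<T$.
\end{lemma}
\begin{proof}
Fix $\nu\in\Mcal$. Write $q:=\Tau_\nu V$, $\bar q:=\Tau_{\bar\nu_V}V$, $q^\star:=\Tau V$ and $a:=(q-\bar q)\one\{|q-\bar q|\ge4\varepsilon\}$. At a sample $(z,y)$, the summand of $\Lcal_V(\nu,\bar\nu_V)$ is
\[
\ell=a^2+2a(\bar q-q^\star)+2a(q^\star-y)\ \ge\ a^2/2+2a(q^\star-y),
\]
because $|\bar q-q^\star|\le\varepsilon\le|a|/4$ wherever $a\ne0$. Given $z$, the variable $q^\star-y$ is centered and lies in an interval of length $1$. Hoeffding's lemma and $|a|\le1$ give
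\[
\E[e^{-\ell/2}\mid z]\le e^{-a^2/4+a^2/8}=e^{-a^2/8}\le1-a^2/9.
\]
By independence, $\E\exp(-\Lcal_V(\nu,\bar\nu_V)/2)\le\exp(-N\|a\|_P^2/9)$. Markov's inequality and a union bound show that, with the stated probability,
\[
\Lcal_V(\nu,\bar\nu_V)\ge\tfrac29N\|a\|_P^2-\beta\qquad\text{for all }\nu\in\Mcal.
\]
On this event $\Lcal_V(\bar\nu_V,\nu)=-\Lcal_V(\nu,\bar\nu_V)\le\beta$ for every $\nu$, so $\bar\nu_V\in\Gamma(V)$. If $\nu\in\Gamma(V)$, the left side of the display is at most $\beta$, so $\|a\|_P^2\le9\beta/N$. Since $|q-q^\star|\le5\varepsilon+|a|$ everywhere, \eqref{eq:residual} follows from~\eqref{eq:transfer}.
\end{proof}

\begin{theorem}[Soundness]
\label{thm:soundness}
Let $\Sigma$ be a finite set of Markov policies, chosen independently of $\Dcal$, such that $V_t^{\sigma,\xi}\in\Lip_\Lambda$ for all $\sigma\in\Sigma$, $\xi\in\Mcal^T$ and $t\le T$. Let $\beta\ge2\log(2T|\Sigma||\Mcal|^T/\delta)$. For every $P$ and $N$, with probability at least $1-\delta/2$, the following hold for all $\sigma\in\Sigma$.

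\textup{(a)} A consistent adversary exists, and $\underline p(\sigma)\le p(\sigma)$.

\textup{(b)} For every consistent $\xi$, every $C$ and every $C$-covered $\pi$,
\[
\sum_{t<T}\int\big|\Tau V_{t+1}^{\sigma,\xi}-Q_t^{\sigma,\xi}\big|\,d\gamma_t^\pi\le5T\varepsilon+3T\sqrt{C\beta/N}.
\]
\end{theorem}
\begin{proof}
The function $V_{t+1}^{\sigma,\xi}$ is determined by $t$, $\sigma$ and $\nu_{t+1},\dots,\nu_{T-1}$. There are at most $T|\Sigma||\Mcal|^{T-1}$ such functions, and this collection does not depend on $\Dcal$. With probability at least $1-\delta/2$, Lemma~\ref{lem:test} holds for all of them. Summing~\eqref{eq:residual} over $t$ gives (b).

For (a), construct $\xi$ backward in time, taking $\nu_t:=\bar\nu_V$ with $V=V_{t+1}^{\sigma,\xi}$. This adversary is consistent, and $\|\Tau V_{t+1}^{\sigma,\xi}-Q_t^{\sigma,\xi}\|_\infty\le\varepsilon$ for all $t$. Lemma~\ref{lem:difference} with $\pi=\sigma$ and~\eqref{eq:sandwich} give $\underline p(\sigma)\le P_0V_0^{\sigma,\xi}-T\varepsilon\le\tilde p(\sigma)\le p(\sigma)$.
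\end{proof}

\section{Control Synthesis}
\label{sec:synthesis}

Theorem~\ref{thm:soundness} costs data in proportion to $\log|\Sigma|+T\log|\Mcal|$. We now construct a class $\Sigma$ for which the first term is comparable to the second, and which still competes with every covered policy.

\subsection{Robust Policy Iteration on Scenarios}

A \emph{scenario} is a sequence of modes $\omega=(g_0,\dots,g_{T-1})\in\Gcal^T$. We identify it with the adversary $(\delta_{g_0},\dots,\delta_{g_{T-1}})\in\Mcal^T$, which need not be consistent. Set
\[
\varepsilon:=\frac{\Delta}{11T},\qquad J:=\Big\lceil\frac{2\log(|U|/\delta)}{\varepsilon^2}\Big\rceil,\qquad\Lambda:=\frac{((2+\varepsilon J)L)^T}{\rho}.
\]
Take $\eta$ and $m$ from~\eqref{eq:eta}, and set
\[
\beta:=2T(J+m)H(\eta)+2\log(2TJ/\delta).
\]
Let $\sigma^1$ choose controls uniformly. For $j=1,\dots,J$:
\begin{enumerate}
\item Compute $\underline p(\sigma^j)$ and a minimizing adversary $\xi^j=(\nu_0^j,\dots,\nu_{T-1}^j)$ in~\eqref{eq:certificate}. If no adversary is consistent, stop and return $\sigma^j$ with $\underline p=0$.
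\item Draw a scenario $\omega^j$ with independent modes $g_t\sim\nu_t^j$.
\item Update $\sigma_t^{j+1}(u\mid x)\propto\sigma_t^j(u\mid x)\exp\big(\varepsilon\,Q_t^{\sigma^j,\omega^j}(x,u)\big)$ for all $t$, $x$ and $u$.
\end{enumerate}
Return the policy $\hat\pi\in\{\sigma^1,\dots,\sigma^J\}$ with the largest certificate, together with $\underline p:=\underline p(\hat\pi)$. The procedure uses neither $P$ nor $C$.

Let $\Sigma$ be the set of policies that Step~3 produces from $\sigma^1$ along \emph{arbitrary} sequences of fewer than $J$ scenarios. This set does not depend on $\Dcal$, and it contains $\sigma^1,\dots,\sigma^J$.

\begin{lemma}
\label{lem:class}
We have $|\Sigma|\le J|\Gcal|^{TJ}$, and $V_t^{\sigma,\xi}\in\Lip_\Lambda$ for all $\sigma\in\Sigma$, $\xi\in\Mcal^T$ and $t\le T$.
\end{lemma}
\begin{proof}
The first claim counts sequences of scenarios. For the second, let $\Lambda_t$ be the largest Lipschitz constant of $V_t^{\sigma,\xi}$ over $\Sigma\times\Mcal^T$, so that $\Lambda_T\le1/\rho$. Every $Q_t^{\sigma,\xi}(\cdot,u)$ is $L\Lambda_{t+1}$-Lipschitz. Every $\sigma\in\Sigma$ has $\sigma_t(u\mid x)\propto e^{a(x,u)}$, where $a$ is $\varepsilon$ times a sum of fewer than $J$ such functions. Lemma~\ref{lem:lipschitz} gives $\Lambda_t\le1/\rho+(1+\varepsilon J)L\Lambda_{t+1}$. Since $L\ge1$, backward induction yields $\Lambda_t\le((2+\varepsilon J)L)^{T-t}/\rho$.
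\end{proof}

Step~2 is what keeps $\Sigma$ small. Updating with $\xi^j$ in place of $\omega^j$ would multiply the bound on $\log|\Sigma|$ by $m$, and the argument below would give $\Delta^{-6}$ instead of $\Delta^{-4}$.

\subsection{Correctness and Sample Complexity}

The following theorem is our main result. It solves Problem~\ref{prob:main}.

\begin{theorem}[Correctness]
\label{thm:main}
Under Assumption~\ref{ass:prior}, the procedure above returns a randomized Markov policy $\hat\pi$ and a number $\underline p$ with the following properties.

\textup{(a)} For every $P$ and $N$, soundness \textup{(S)} holds with probability at least $1-\delta/2$.

\textup{(b)} For every $C\ge1$ with $N\ge C\beta/\varepsilon^2$, both \textup{(S)} and \textup{(O)} hold with probability at least $1-\delta$.

\textup{(c)} For a parametric prior, the sample size in \textup{(b)} is
\[
C\beta/\varepsilon^2=\widetilde O\big(C\,n\,d\,T^7/\Delta^4\big).
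\]
The hidden factor is polylogarithmic in $T$, $L$, $R$, $K$, $|U|$, $1/\rho$, $1/\Delta$ and $1/\delta$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:class} and the choice of $\beta$, Theorem~\ref{thm:soundness} applies to $\Sigma$. On its event, the procedure never stops early and $p(\hat\pi)\ge\underline p$. This proves (a).

For (b), fix a $C$-covered policy $\pi$, and condition on a dataset in that event. Define
\[
A(\sigma,\xi):=\sum_{t<T}\int\big(Q_t^{\sigma,\xi}-\langle\sigma_t,Q_t^{\sigma,\xi}\rangle\big)\,d\gamma_t^\pi\ \in[-T,T].
\]
We have $\sqrt{C\beta/N}\le\varepsilon$ and $P_0V_0^{\sigma^j,\xi^j}=\underline p(\sigma^j)+T\varepsilon\le\underline p+T\varepsilon$. Lemma~\ref{lem:difference} and Theorem~\ref{thm:soundness}(b) therefore give
\begin{equation}
\label{eq:round}
\tilde p(\pi)\le\underline p+9T\varepsilon+A(\sigma^j,\xi^j)\qquad\text{for all }j\le J.
\end{equation}

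We bound the average of the last term in two steps. First, apply~\eqref{eq:hedge} at each pair $(t,x)$ to the vectors $Q_t^{\sigma^j,\omega^j}(x,\cdot)$. Its right side is at most $\varepsilon J$, because $\log|U|\le\varepsilon^2J/2$. The measures $\gamma_t^\pi$ do not depend on $j$ and have mass at most $1$. Hence, for all outcomes of the draws,
\[
\sum_{j=1}^JA(\sigma^j,\omega^j)\le JT\varepsilon.
\]

Second, condition on the rounds before $j$, which determine $\sigma^j$ and $\xi^j$. We have $Q_t^{\sigma^j,\omega^j}(z)=V_{t+1}^{\sigma^j,\omega^j}(g_t(z))$. The function $V_{t+1}^{\sigma^j,\omega^j}$ depends only on $g_{t+1},\dots,g_{T-1}$, so it is independent of $g_t$. Since $V_t$ is affine in $Q_t$, backward induction shows that $Q_t^{\sigma^j,\omega^j}$ has conditional mean $Q_t^{\sigma^j,\xi^j}$. Thus $A(\sigma^j,\xi^j)-A(\sigma^j,\omega^j)$ is a martingale difference sequence with conditional range at most $2T$. By the Azuma--Hoeffding inequality, its sum exceeds $JT\varepsilon$ with probability at most $e^{-J\varepsilon^2/2}\le\delta/|U|\le\delta/2$.

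Outside this event, the average of $A(\sigma^j,\xi^j)$ is at most $2T\varepsilon$. Averaging~\eqref{eq:round} and using~\eqref{eq:sandwich}, we get $p_\rho(\pi)\le\underline p+11T\varepsilon=\underline p+\Delta$. So, for each covered $\pi$, the event that (S) holds and $\underline p\ge p_\rho(\pi)-\Delta$ has probability at least $1-\delta$. These events shrink as $p_\rho(\pi)$ increases to $p^\star_{\rho,C}$, and (b) follows by continuity of probability. If no policy is covered, (O) holds because $\underline p\ge-T\varepsilon$.

For (c), the definition of $\Lambda$ gives $\log(1+1/\eta)=\widetilde O(T)$. Hence $H(\eta)=\widetilde O(dT)$ and $J+m=\widetilde O(nT/\varepsilon^2)$. It follows that $\beta=\widetilde O(ndT^3/\varepsilon^2)$, and we substitute $\varepsilon=\Delta/(11T)$.
\end{proof}

\subsection{Synthesis under Kernel Priors}

For a general kernel, $H(\eta)$ can grow polynomially in $1/\eta$, and the sample size in Theorem~\ref{thm:main}(b) then involves a power of $1/\Delta$ that grows with $T$. When all policies are covered, fitted dynamic programming~\cite{munos} avoids this. Set
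\[
\Lambda_\ast:=\frac{TL^{T-1}}{\rho},\qquad
N_0:=\Big\lceil\frac{16\,C^2T^4}{\Delta^4}\Big(6\Lambda_\ast B\sqrt n+\sqrt{2\log(T/\delta)}\Big)^2\Big\rceil.
\]
Take $T$ disjoint batches of $N_0$ samples, and put $V_T:=r$. For $t=T-1,\dots,0$, let $\hat\nu_t$ solve~\eqref{eq:ls} for $V_{t+1}$ on batch $t$, and put
\[
Q_t:=\Tau_{\hat\nu_t}V_{t+1},\qquad V_t:=r+c\max_uQ_t(\cdot,u).
\]

\begin{theorem}
\label{thm:dp}
Assume a kernel prior, $N\ge TN_0$, and that every policy is $C$-covered. Then the deterministic policy $\hat\pi_t(x)\in\mathop{\mathrm{argmax}}_uQ_t(x,u)$ and the number $\underline p:=P_0V_0-\Delta/2$ solve Problem~\ref{prob:main}.
\end{theorem}
\begin{proof}
A maximum preserves Lipschitz constants, so Lemma~\ref{lem:lipschitz}(a) gives $V_1,\dots,V_T\in\Lip_{\Lambda_\ast}$. The function $V_{t+1}$ is independent of batch $t$. By Theorem~\ref{thm:concentration}, with probability at least $1-\delta$,
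\[
\|Q_t-\Tau V_{t+1}\|_P\le\Delta/(2T\sqrt C)\qquad\text{for all }t<T.
\]
Apply Lemma~\ref{lem:difference} with $\sigma=\hat\pi$. By~\eqref{eq:transfer}, the first sum in~\eqref{eq:difference} has absolute value at most $\Delta/2$ for every $\pi$. The second sum is nonpositive, and it is zero for $\pi=\hat\pi$. Hence $\tilde p(\hat\pi)\ge\underline p$, and $\tilde p(\pi)\le\underline p+\Delta$ for all $\pi$. We conclude with~\eqref{eq:sandwich}.
\end{proof}

This method solves only $T$ convex programs, but its soundness relies on the coverage hypothesis. The abstraction removes that reliance at polynomial cost.

\begin{corollary}
\label{cor:kernel}
For a kernel prior, there is a procedure whose sample size is polynomial in $n$, $B$, $C$, $T$, $L^T$, $1/\rho$, $1/\Delta$, $\log(1+R)$ and $\log(|U|/\delta)$, with the following properties. For every $P$, \textup{(S)} holds with probability at least $1-\delta$. If every policy is $C$-covered, the procedure solves Problem~\ref{prob:main}.
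\end{corollary}
\begin{proof}
Run the method above with $\Delta/2$ and $\delta/2$. Put $\varepsilon:=\Delta/(20T)$ and $\sigma_t(u\mid x)\propto|U|^{Q_t(x,u)/\varepsilon}$. By Lemma~\ref{lem:lipschitz}, every $V_t^{\sigma,\xi}$ belongs to $\Lip_\Lambda$ with
\[
\Lambda:=(T+1)L^T\big(1/\rho+L\Lambda_\ast\log|U|/\varepsilon\big).
\]
Apply Theorem~\ref{thm:soundness} to $\Sigma=\{\sigma\}$, with $\beta:=2TmH(\eta)+2\log(2T/\delta)$ and $\lceil C\beta/\varepsilon^2\rceil$ fresh samples. Return $\sigma$ and $\underline p(\sigma)$, or $0$ if no adversary is consistent. This gives (S).

Now suppose that every policy is covered. The distribution $\sigma_t(\cdot\mid x)$ maximizes the mean of $Q_t(x,\cdot)$ plus $\varepsilon/\log|U|$ times the entropy, so $\langle\sigma_t,Q_t\rangle\ge\max_uQ_t-\varepsilon$. Taking $\pi=\sigma$ in the proof of Theorem~\ref{thm:dp} gives
\[
\tilde p(\sigma)\ge P_0V_0-\Delta/4-T\varepsilon\ge p^\star_{\rho,C}-\Delta/2-T\varepsilon.
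\]
Lemma~\ref{lem:difference} and Theorem~\ref{thm:soundness}(b) give $\underline p(\sigma)\ge\tilde p(\sigma)-9T\varepsilon$. Both bounds hold with probability at least $1-\delta$, and together they imply (O).

It remains to bound $H(\eta)$ polynomially, which we do by the classical perceptron argument. Let $S$ be an $\eta/(4L)$-net of $X$ with $|S|\le(1+8RL/\eta)^n$, and put $\tau:=\eta/(4\sqrt n)$. Given $h$ in the RKHS ball, start from $\bar h=0$. While $|h_j(z)-\bar h_j(z)|>\tau$ for some $j$ and $z\in S\times U$, add $\pm\tau k(\cdot,z)$ to $\bar h_j$, with the sign of $h_j(z)-\bar h_j(z)$. Each step lowers $\sum_j\|h_j-\bar h_j\|_{\mathcal H_k}^2$ by at least $\tau^2$, so there are at most $B^2/\tau^2$ steps.

Two maps in $\Fcal$ at distance greater than $\eta$ differ by more than $\eta/2$ somewhere on $S\times U$. Their functions $h$ differ there by more than $2\tau$ in some coordinate, so they lead to different $\bar h$. A maximal $\eta$-separated set is an $\eta$-net, and counting the possible $\bar h$ gives $H(\eta)\le16nB^2\eta^{-2}\log(1+2n|U||S|)$.
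\end{proof}

\section{Evaluation on a Benchmark Family}
\label{sec:benchmark}

We compare our bounds with those of other methods analytically, on one family of random affine systems.

\subsection{The Systems}

Let $n\ge5$ with $n\equiv1\pmod4$, $X=[-1,1]^n$ and $U=\{-1,0,1\}$. Let $\Fcal$ consist of the maps with coordinates $g_i(x,u)=a_{u,i}x_i+b_{u,i}$, where $|a_{u,i}|+|b_{u,i}|\le1$. Then $L=1$. This is a parametric prior with $d=6n$ and $K=\sqrt{6n}$. It is also a kernel prior, with $k=\one\{u=u'\}(1+x^\top x')/(n+1)$ and $B^2=3n(n+1)$.

The task has $T=1$, $\Xavoid=\emptyset$, $\Xreach=\{x:\sum_ix_i>0\}$ and $\rho=1/\sqrt n$. Let $Y:=\{-1,1\}^n$, and let $P_0$ be uniform on $Y_-:=Y\setminus\Xreach$, which has $D:=2^{n-1}$ points. Fix $C\ge3$. The sampling distribution $P$ draws $x\sim P_0$ and, independently, $u=-1,0,1$ with probabilities $1/C$, $1-2/C$, $1/C$. Every policy is $C$-covered. Trajectories will stay in $Y$, so $p_\rho=p$.

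Write $\chi_I(x):=\prod_{i\in I}x_i$ and $\chi:=\chi_{\{1,\dots,n\}}$. Let $\mathcal I$ be the family of the $D$ index sets of even size. The set $Y_-$ contains exactly one of $x$ and $-x$ for each $x\in Y$, so $(\chi_I)_{I\in\mathcal I}$ is an orthonormal basis of $L^2(P_0)$. Finally, put $\kappa:=2^{-n}\binom{n-1}{(n-1)/2}$. The bound $\binom{2l}{l}\ge4^l/(2\sqrt l)$ gives $\kappa\ge1/(3\sqrt n)$.

\begin{lemma}
\label{lem:family}
For every $\phi=\sum_{I\in\mathcal I}\phi_I\chi_I$ with $\sum_I|\phi_I|\le1$, there is a system satisfying Assumption~\ref{ass:prior} with
\begin{equation}
\label{eq:family}
\Pr[x^+=y\mid x,u]=2^{-n}\big(1+u\,\phi(x)\chi(y)\big)\qquad(x,y\in Y).
\end{equation}
For this system, $\Pr[x^+\in\Xreach\mid x,u]=\frac12+\kappa\,u\,\phi(x)$ for all $x\in Y$.
\end{lemma}
\begin{proof}
The noise consists of a pair $(I,v)$ and independent uniform signs $\zeta_1,\dots,\zeta_n$. The pair equals $(I,\mathrm{sign}\,\phi_I)$ with probability $|\phi_I|$. Any remaining probability is split equally between $(\emptyset,1)$ and $(\emptyset,-1)$. If $u\ne0$, replace $\zeta_n$ by $uv\zeta_1\cdots\zeta_{n-1}$. Set $x_i^+:=\zeta_ix_i$ for $i\in I$, and $x_i^+:=\zeta_i$ otherwise. Each resulting map belongs to $\Fcal$.

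Let $x\in Y$. If $u=0$, then $x^+$ is uniform on $Y$. If $u\neq0$, then given $(I,v)$ it is uniform on $\{y:\chi(y)=uv\chi_I(x)\}$. Averaging gives~\eqref{eq:family}.

For the last claim, let $y$ be uniform on $Y$. Given $y_1,\dots,y_{n-1}$, the mean of $y_n\one_{\Xreach}(y)$ is $1/2$ if these coordinates sum to zero, and $0$ otherwise. In the first case their product is $(-1)^{(n-1)/2}=1$. Hence $\E[\chi(y)\one_{\Xreach}(y)]=\kappa$.
\end{proof}

\subsection{Optimality of the Rate}

\begin{theorem}
\label{thm:lower}
Let $\delta\le1/8$ and $2^{-n/2}\le\Delta\le1/(12\sqrt n)$. Suppose that, for every system in Lemma~\ref{lem:family}, a method returns a $\Delta$-optimal policy with probability at least $1-\delta$. Then
\[
N\ge10^{-7}\,\frac{C}{n^2\Delta^4}.
\]
In particular, this holds for every solution of Problem~\ref{prob:main} on this family.
\end{theorem}
\begin{proof}
Put $M:=\lfloor\kappa^2/(16\Delta^2)\rfloor$. The range of $\Delta$ ensures $1\le M\le D$, and thus $M\ge\kappa^2/(32\Delta^2)$. Fix $M$ sets in $\mathcal I$, and let $\phi:=M^{-1}\sum_Iv_I\chi_I$, summed over these sets, with independent uniform signs $v_I$. Then $\|\phi\|_{P_0}^2=1/M$. The optimal probability is $\frac12+\kappa P_0|\phi|$. The sharp Khintchine inequality $\E|v_1+\dots+v_M|\ge\sqrt{M/2}$~\cite{szarek} gives $\E P_0|\phi|\ge1/\sqrt{2M}$.

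Let $\bar u(x)\in[-1,1]$ be the mean control of the returned policy, and let $\bar u_I$ be its coefficients in the basis $(\chi_I)$. This policy achieves $\frac12+\frac\kappa M\sum_Iv_I\bar u_I$, and $\sum_I\bar u_I^2\le1$. Write $\mathbb I$ for mutual information. The Cauchy--Schwarz inequality, Pinsker's inequality and the independence of the signs give
\[
\Big(\E\sum_Iv_I\bar u_I\Big)^2\le\sum_I\E\big[\E[v_I\mid\Dcal]^2\big]\le2\sum_I\mathbb I(v_I;\Dcal)\le2\,\mathbb I(v;\Dcal).
\]
The last mutual information is at most the mean Kullback--Leibler divergence of the law of $\Dcal$ from its law under $\phi=0$. For one sample, this divergence is at most the chi-squared divergence, which by~\eqref{eq:family} equals $\E[u^2\phi(x)^2]=2/(CM)$. Thus $\mathbb I(v;\Dcal)\le2N/(CM)$.

Suppose that $N\le CM^2/100$. Then $\E\sum_Iv_I\bar u_I\le\sqrt M/5$, so the expected suboptimality is at least $(1/\sqrt2-1/5)\kappa/\sqrt M\ge\kappa/(2\sqrt M)$. The suboptimality never exceeds $2\kappa P_0|\phi|\le2\kappa/\sqrt M$. It therefore exceeds $\kappa/(4\sqrt M)\ge\Delta$ with probability at least $1/7>\delta$, a contradiction. Hence $N>CM^2/100\ge C\kappa^4/(102400\,\Delta^4)$. Since $\kappa^4\ge1/(81n^2)$, the claim follows.
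\end{proof}

For small $\Delta$, take the least admissible $n\ge2\log_2(1/\Delta)$. Theorems~\ref{thm:main} and~\ref{thm:lower} then show that the sample complexity of this family is $C/\Delta^4$ up to logarithmic factors. No bound polynomial in $n$ and $d$ can have a smaller exponent of $C$ or of $1/\Delta$.

\subsection{State-Wise Certificates and Fixed Kernels}

A sound UMDP abstraction in the sense of~\cite{source} yields a lower bound $\underline p(x)$ at every initial state. We show that this requirement is exponentially expensive, and so is the use of a fixed input kernel. Part (b) uses the dimension-counting argument of~\cite{barron}.

\begin{theorem}
\label{thm:separation}
Consider the systems of Lemma~\ref{lem:family}, with $N$ i.i.d.\ samples from $P$.

\textup{(a)} Suppose a method returns a policy and a function $\underline p(\cdot)$. Suppose that, for each system and each $x\in Y_-$, the policy's satisfaction probability from $x$ is at least $\underline p(x)$ with confidence $1-\delta$. For the system $\phi\equiv1/2$, the optimum is $\frac12+\frac\kappa2$ at every $x\in Y_-$, but
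\[
\E\,P_0\{x:\underline p(x)>\tfrac12\}\le\delta+N/2^{n-1}.
\]

\textup{(b)} Let $\hat q$ be an estimate of $q:=\Tau r(\cdot,1)$ on $Y_-$. Suppose that $\hat q$ lies in a linear space of dimension at most $N$ that is determined by $z_1,\dots,z_N$, as it does for an empirical CME with any fixed input kernel. Then, for some system,
\[
\E\|\hat q-q\|_{P_0}^2\ge\frac1{9n}\Big(1-\frac{N+1}{2^{n-1}}\Big).
\]
\end{theorem}
\begin{proof}
(a) Fix $x\in Y_-$. On $Y_-$ we have $\one_{\{x\}}=D^{-1}\sum_{I\in\mathcal I}\chi_I(x)\chi_I$. Hence $\phi^x:=\frac12-\frac12\one_{\{x\}}$ is admissible in Lemma~\ref{lem:family}. Under $\phi^x$, every policy succeeds from $x$ with probability $1/2$, so $\Pr[\underline p(x)>1/2]\le\delta$. The datasets under $\phi^x$ and $\phi\equiv1/2$ can be coupled to agree unless $x$ is sampled, which has probability at most $N/D$. Thus $\Pr[\underline p(x)>1/2]\le\delta+N/D$ under $\phi\equiv1/2$. Now average over $x$.

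(b) Enlarge the linear space by the constants, and call the result $\mathcal E$. Its law does not depend on the system. On $Y$ we have $r=\one_{\Xreach}$, so the system $\phi=\chi_I$ has $q=\frac12+\kappa\chi_I$. Therefore $\|\hat q-q\|_{P_0}\ge\kappa\,\dist(\chi_I,\mathcal E)$. By orthonormality,
\[
\sum_{I\in\mathcal I}\dist(\chi_I,\mathcal E)^2=D-\dim\mathcal E\ge D-N-1.
\]
Average over $I$ and use $\kappa^2\ge1/(9n)$.
\end{proof}

For $C=3$, Theorem~\ref{thm:main} certifies at least $\frac12+\frac\kappa4$ from $P_0$ in case (a), using $\widetilde O(n^4)$ samples. In case (b), Theorem~\ref{thm:concentration} gives squared error $O(n^2/\sqrt N)$ for the learned kernel. Both separations are exponential.

\begin{remark}[Running time]
Our procedures assume exact minimization and exact integration against $P_0$, and a direct search in~\eqref{eq:certificate} takes exponential time. A polynomial-time method in this generality is unlikely. The bijection $x\mapsto(x_ix_n)_{i<n}$ identifies the $\chi_I$ on $Y_-$ with the parities on $\{-1,1\}^{n-1}$. By~\eqref{eq:family}, data for $\phi=\chi_I/2$ can be simulated from values of $\chi_I$ that are flipped with probability $1/4$. A $(\kappa/4)$-optimal policy has $\bar u_I\ge1/2$, so it predicts $\chi_I$ with accuracy at least $3/4$. Computing and evaluating such a policy in polynomial time would therefore learn noisy parities, for which no polynomial-time algorithm is known~\cite{bkw}.
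\end{remark}

\section{Conclusion}

We showed that unobserved non-additive noise with an arbitrary law does not force an exponential cost in data for certified finite-horizon reach-avoid synthesis from a given initial distribution. Under a parametric prior, polynomially many samples suffice to compete, up to a margin, with every covered policy. The dependence on coverage and accuracy is optimal among bounds polynomial in the dimension, and soundness needs no coverage at all. The gain comes from learning the kernel and from coupling the uncertainty across states. Two questions remain open: the optimal dependence on the horizon, and whether coverage of a single policy gives a bound as in Corollary~\ref{cor:kernel} for general kernel priors.

\end{document}
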